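# A GAUSSIAN LIMIT AND A DICHOTOMY FOR A COX PROCESS WITH A MIXING COMPONENT IN THE PRESENCE OF A GROWING TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one realization of a Poisson process whose intensity is a known trend $g$ plus an unobserved random field $Z$ on $\mathbb R^d$. Suppose the fields are uniformly bounded and satisfy a polynomial strong mixing condition depending on an integer $k\ge2$. Stationarity is not required. If $\inf g\to\infty$ and $\int g^{-k}$ stays bounded, every finite family of such models is asymptotically the Gaussian model in which the first $k$ cumulant functions of $Z$ are observed in white noise. The same holds for a signal $Z$ in Gaussian white noise of variance $g$.

For a fixed trend tending to infinity with $\int(1+g)^{-k}<\infty$, we deduce that two such Cox processes are either equivalent or singular, and we give an explicit criterion. The criterion extends to unbounded fields with uniformly bounded moments of each order that mix faster than every power. For stationary components of this kind and $g(s)=as^b$, $0<b\le1$, the moments of order at most $1/b$ can be estimated consistently, and they determine every parameter that can. Under a linear trend only the global intensity remains. In dimension one the mixing exponent in the dichotomy cannot be lowered.

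*Mathematics Subject Classification:* 60G55, 60G30, 62B15, 62G20.

*Keywords and Phrases:* Cox process, global intensity, trend, cumulants, strong mixing, equivalence of measures, limit experiment.

## 1. INTRODUCTION

Let $Z$ be a jointly measurable random field on a Borel set $D\subset\mathbb R^d$. Given $Z$, let $X$ be a Poisson process on $D$ with intensity
$$\lambda(x)=g(x)+Z(x),\tag{1.1}$$
where the trend $g>0$ is deterministic. Thus $X$ is a Cox process. We observe a single realization of $X$ in a window $W$, and we do not observe $Z$.

Mangku [15] considers (1.1) on the half-line, with $g(s)=as$ and with $Z$ a deterministic function of known period. He estimates the global intensity $\theta$, the mean level of $Z$, with variance asymptotic to $a/\ln|W|$. Helmers and Mangku [8] estimate the cyclic function itself. That step relies on exact repetition of the cycle. The question of this paper is what can be learned, besides $\theta$, when the component is random and gradually forgets its past.

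The answer is given by one distance. Let $\kappa_j(x_1,\dots,x_j)$ be the joint cumulant of $Z(x_1),\dots,Z(x_j)$, and let $\kappa'_j$ belong to a second field $Z'$. Put
$$\Delta^2_{k,W}(Z,Z')=\sum_{j=1}^k\frac1{j!}\int_{W^j}\frac{(\kappa_j-\kappa_j')^2(x_1,\dots,x_j)}{g(x_1)\cdots g(x_j)}\,dx_1\cdots dx_j .\tag{1.2}$$
We prove that for bounded, sufficiently mixing fields, when $g$ is large and $\int_Wg^{-k}$ is bounded, distinguishing $Z$ from $Z'$ is asymptotically the same problem as distinguishing $N(0,1)$ from $N(\Delta_{k,W},1)$. A criterion for equivalence or singularity follows. It shows that the global intensity is the first of a sequence of parameters: for stationary components that mix fast enough, the moments of order $j$ survive the trend $as^b$ exactly when $jb\le1$.

For deterministic intensities, the Poisson form of Kakutani's dichotomy is classical [6, 19]. For random intensities, the general criteria of [9, Chapter IV] are expressed through the nonlinear filter of $Z$, which is rarely available. For independent observations in strong Gaussian noise, the role of the first unmatched moment was established in [1, 4], and the likelihood was expanded in moments in [10]. The dependent case arises in multi-target detection. There, bounds for particular models are given in [3]. Upper bounds for Markov and hard-core placements are obtained in [2] by comparison with independent observations. We know of no earlier limit experiment or explicit dichotomy for general mixing fields in this setting.

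The proof replaces the large trend by sparse sampling. We compare $X$, from both sides, with an experiment that inspects $Z$ only at Poisson points of low intensity, proportional to $1/g$. This is a comparison in the "less noisy" order of Körner and Marton [12]. We borrow its quadratic characterization from Makur and Polyanskiy [14], and the idea of comparing with an erasure channel from Polyanskiy and Wu [16]. The order was computed for pairs of Poisson channels in [11]. What matters here is that the two bounds merge in the limit, so no constant is lost. The sparse experiment is then analysed by conditioning on nearest predecessors, as in Vecchia's approximation [20].

Section 2 contains the main results and the estimators. Section 3 gives examples and shows that the mixing exponent is sharp in dimension one. All proofs are in Section 4.

## 2. THE ESTIMATORS AND MAIN RESULTS

We use the mixing coefficient (cf. [5])
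$$\alpha_k(r)=\sup|P(A\cap B)-P(A)P(B)| .$$
The supremum is over $A\in\sigma(Z(x):x\in S)$ and $B\in\sigma(Z(x):x\in S')$, where $S,S'$ are finite, $|S|\le k$ and $\operatorname{dist}(S,S')\ge r$. When $d=1$ we admit only sets $S$ lying to the right of $S'$, so that $\alpha_k$ is at most the usual strong mixing coefficient. Our condition is
$$\alpha_k\le\alpha,\qquad \alpha\le1\text{ nonincreasing},\qquad\int_0^\infty r^{d(k-1)-1}\alpha(r)\,dr<\infty .\tag{2.1}$$
Alongside (1.1) we treat the white noise model
$$dY(x)=Z(x)\,dx+\sqrt{g(x)}\,dB(x),\tag{2.2}$$
where $B$ is Gaussian white noise independent of $Z$. We write $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and $\Phi$ is the standard normal distribution function.

**Theorem 2.1.** *Fix $d\ge1$, $k\ge2$, $N\ge2$ and $\alpha$. For each $n$, let $W_n$ be a bounded Borel set, and let $g_n>0$ and $h_n\ge1$ be bounded measurable functions on it. Let $Z_{n,1},\dots,Z_{n,N}$ be fields on $W_n$ that satisfy (2.1) and $|Z_{n,i}|\le h_n$. Suppose that $q_n=h_n^2/g_n$ satisfies*
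$$\sup_{W_n}q_n\to0,\qquad \int_{W_n}q_n^k=O(1),\tag{2.3}$$
*and that $\Delta_{k,W_n}(Z_{n,i},Z_{n,l})\to\Delta_{il}\in[0,\infty]$ for all $i,l$. Let $P_{n,i}$ be the law of the observation on $W_n$ with trend $g_n$ and field $Z_{n,i}$, either in model (1.1) or in model (2.2). Then, for all $s_i\ge0$ with $\sum s_i=1$,*
$$\int\prod_i(dP_{n,i})^{s_i}\to\exp\Big\{-\frac12\sum_{i<l}s_is_l\Delta_{il}^2\Big\},\tag{2.4}$$
*where terms with $s_i=0$ are omitted. In particular,*
$$\|P_{n,i}-P_{n,l}\|\to2\Phi(\Delta_{il}/2)-1 .\tag{2.5}$$

When all $\Delta_{il}$ are finite, (2.4) says that the experiments converge, in the sense of Le Cam, to the Gaussian shift experiment with distances $\Delta_{il}$. Hence $\ln(dP_{n,l}/dP_{n,i})$ is asymptotically $N(-\Delta_{il}^2/2,\Delta_{il}^2)$ under $P_{n,i}$. The best test of level $\gamma$ has limiting power $\Phi(\Phi^{-1}(\gamma)+\Delta_{il})$. The same limit arises if each $\kappa_j$, $j\le k$, is observed in independent white noise of variance $j!\,g(x_1)\cdots g(x_j)$.

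Next we fix the trend and observe the whole realization. Call $Z$ *regular* if, for every $j$, $\sup_xE|Z(x)|^j<\infty$ and $\alpha_j(r)$ decreases faster than every power of $r$. Examples are the exponential of a stationary Ornstein–Uhlenbeck process, and stationary Poisson shot noise with a bounded kernel of compact support.

**Theorem 2.2.** *Let $g>0$ be bounded on bounded subsets of $D$, with $g(x)\to\infty$ as $|x|\to\infty$ and $\int_D(1+g)^{-k}<\infty$ for some $k\ge2$. Let $Z,Z'$ be nonnegative. Suppose that both are bounded and satisfy (2.1), or that both are regular. Then the two laws of $X$ on $D$ are equivalent if*
$$I_j:=\int_{D^j}\frac{(\kappa_j-\kappa'_j)^2(x_1,\dots,x_j)}{\prod_{i=1}^j(1+g(x_i))}\,dx_1\cdots dx_j<\infty\quad\text{for all }j<k,\tag{2.6}$$
*and they are mutually singular otherwise.*

Finally, let $D=(0,\infty)$ and $g(s)=as^b$ with $a>0$ and $0<b\le1$. Put $K=\lfloor1/b\rfloor$. Let $Z$ be stationary, with moment functions $m_j(s_1,\dots,s_j)=E\,Z(s_1)\cdots Z(s_j)$. Thus $m_1=\theta$ is the global intensity.

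For disjoint intervals $A_1,\dots,A_j\subset[0,c]$ of positive length, put $\theta_A=\int_{A_1\times\dots\times A_j}m_j$. These numbers determine $m_j$ almost everywhere. We estimate $\theta_A$ by
$$\hat\theta_{A,T}=\frac1{L_T}\int_1^T g(s)^{-j}\prod_{i=1}^j\Big\{X(s+A_i)-\int_{s+A_i}g\Big\}\,ds,\qquad L_T=\int_1^Tg^{-j}.\tag{2.7}$$
For $j=b=1$ this is a continuous version of the harmonically weighted count in [15].

**Theorem 2.3.** *Let $g(s)=as^b$ with $0<b\le1$, and consider nonnegative, stationary, regular components.*

*(i) For $j\le K$ the estimator (2.7) is unbiased and consistent. As $T\to\infty$,*
$$\operatorname{Var}\hat\theta_{A,T}\sim\frac1{L_T}\int_{\mathbb R}\sum_{\pi}\prod_{i=1}^j|A_i\cap(u+A_{\pi(i)})|\,du,\tag{2.8}$$
*where $\pi$ ranges over the permutations of $\{1,\dots,j\}$. Consistent estimation of $\theta_A$ remains possible when $a$ is unknown.*

*(ii) Two components give equivalent laws of $X$ if their moment functions $m_1,\dots,m_K$ agree almost everywhere, and singular laws otherwise. Hence every parameter that has a weakly consistent estimator on a class of such components is a function of $m_1,\dots,m_K$.*

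*(iii) If $1/2<b\le1$, and in particular under a linear trend, the law of $X$ is equivalent to that of the Poisson process with intensity $as^b+\theta$.*

For $j=b=1$, formula (2.8) gives the variance $a/\ln T$ for the estimator $\hat\theta_{A,T}/|A_1|$ of $\theta$. This is the leading term found in [15].

## 3. EXAMPLES AND SHARPNESS

**Example 3.1.** Let $\lambda_c\ge0$ be bounded, with period $\tau$ and Fourier coefficients $c_n$. Add noise to its phase:
$$Z(s)=\lambda_c(s+\xi+\epsilon B(s)),\qquad\epsilon>0.$$
Here $\xi$ is uniform on $[0,\tau]$ and $B$ is an independent Brownian motion. Brownian motion on a circle mixes exponentially fast, so $Z$ is stationary and regular.

Under a linear trend, Theorem 2.3(iii) shows that no test for the presence of the cycle is consistent. This holds for every $\epsilon>0$ and every amplitude, even if $\tau$ is known. The global intensity remains estimable with variance asymptotic to $a/\ln T$.

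For $1/3<b\le1/2$, the covariance
$$\kappa_2(s,s+u)=\sum_{n\ne0}|c_n|^2\exp\{2\pi inu/\tau-2\pi^2n^2\epsilon^2|u|/\tau^2\}$$
becomes estimable as well. But two shapes with the same $\theta$ and the same moduli $|c_n|$ still give equivalent laws.

**Example 3.2.** Let $Z,Z'$ be bounded stationary fields on $\mathbb R^d$ that satisfy (2.1). Suppose their cumulant functions agree below order $k$, and that
$$\delta^2=\int_{(\mathbb R^d)^{k-1}}(\kappa_k-\kappa_k')^2(0,y)\,dy>0.$$
Observe them in a cube $W_n$, in either model, at a constant noise level $g_n\to\infty$. If $|W_n|/g_n^k\to w\in[0,\infty]$, then the total variation distance between the two laws tends to
$$2\Phi\Big(\frac\delta2\sqrt{\frac w{k!}}\Big)-1 .$$
For finite $w$ this is (2.5), since $\Delta^2_{k,W_n}\to w\delta^2/k!$. For $w=\infty$ it follows by restricting to smaller cubes.

In multi-target detection, $Z$ consists of copies of an image at random positions. With a bounded image of compact support and Matérn hard-core positions, $Z$ is bounded and has finite range of dependence. The formula then gives the exact asymptotic testing error at window sizes of order $g_n^k$.

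For $d=1$, condition (2.1) holds when $\alpha_k(r)=O(r^{-\gamma})$ for some $\gamma>k-1$. No smaller exponent suffices.

**Theorem 3.3.** *Let $k\ge2$ and $0<\gamma<k-1$. There exist $b>1/k$ and bounded nonnegative processes $Z,Z'$ on $(0,\infty)$ with $\alpha_k(r)=O(r^{-\gamma})$ and with equal cumulant functions of all orders below $k$, such that the trend $g(s)=s^b$ gives mutually singular laws of $X$.*

**Remark 3.4.** Theorem 2.1 concerns finite families of fields. We do not claim asymptotic equivalence uniformly over a whole nonparametric class. The processes in Theorem 3.3 are not stationary. A nonconstant periodic component with a random phase that never drifts is not mixing, and is not covered by our results.

## 4. PROOFS

We use Mecke's formula for sums over tuples of Poisson points [13, Chapter 4], and the following three facts.

**(F1)** If $\xi,\zeta$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(\xi,\zeta)|$ is at most $4\alpha\|\xi\|_\infty\|\zeta\|_\infty$, and at most $C\alpha^{1/2}\|\xi\|_4\|\zeta\|_4$ [7, Section 1.2].

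**(F2)** The *standard measure* $\mu$ of an experiment $(P_1,\dots,P_N)$ is the image of $\sum_lP_l$ under $y=(dP_i/d\sum_lP_l)_{i\le N}$. It is a measure on the simplex. It is determined by the *Hellinger transform* $\int\prod y_i^{s_i}d\mu$, which is the left side of (2.4). Pointwise convergence of Hellinger transforms is equivalent to weak convergence of standard measures, and to convergence of the experiments [17, 18].

**(F3)** Poisson laws with positive intensities $\lambda,\lambda'$ are equivalent if $\int(\sqrt\lambda-\sqrt{\lambda'})^2<\infty$ [6, 19].

We also need a simple way of splitting a finite set. Put $\bar\alpha(r)=\alpha(r/k)$ and $\bar\alpha(\infty)=0$. Say that $y$ *precedes* $x$ if its first coordinate is smaller. Ties occur only on null sets, and we ignore them.

Let $S$ be a finite set of points preceding $x$, at most $k-1$ of which are at distance less than $r$ from $x$. One of the $k$ shells
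$$\{y:\ ir/k\le|y-x|<(i+1)r/k\},\qquad 0\le i<k,$$
misses $S$. It divides $S\cup\{x\}$ into an *inner part* and an *outer part*. The inner part contains $x$ and has at most $k$ points. The outer part contains all points at distance at least $r$ from $x$. The parts are at least $r/k$ apart, and for $d=1$ the inner part lies to the right. We call this *splitting at radius $r$*.

Let $U$ satisfy (2.1) and $|U|\le1$, and write $\kappa(A)$ for the joint cumulant of $(U(y))_{y\in A}$. If $|A|\le k$ and $A$ meets both parts, then
$$|\kappa(A)|\le C\bar\alpha(r).\tag{4.1}$$
Indeed, replace the outer variables by an independent copy. The cumulant becomes zero, and by (F1) each moment changes by at most $4\bar\alpha(r)$.

In particular, let $2\le|A|\le k$ and let $x$ be the last point of $A$. Then
$$|\kappa(A)|\le C\bar\alpha\big(\max_{y\in A}|y-x|\big)\le C\bar\alpha(\operatorname{diam}A/2).\tag{4.2}$$

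### Proof of Theorem 2.1

We drop the index $n$. Constants $C$ do not depend on $n$. Put $U_i=Z_i/h$. For $y=(y_1,\dots,y_{k-1})$, write $|y|_*=\max_i|y_i|$, and define
$$\omega(\epsilon)=\int_{(\mathbb R^d)^{k-1}}\bar\alpha(|y|_*)\min\{1,\epsilon\operatorname{vol}B(0,|y|_*)\}\,dy .$$
By (2.1) and dominated convergence, $\omega(\epsilon)\to0$ as $\epsilon\to0$. Set
$$\epsilon_n=\sup q+\omega\big(2\sqrt{\sup q}\big),\qquad t=1/\ln(1/\epsilon_n).$$
Then $t\to0$. We may assume that $t\le1/2$ and $\sup q\le t^4$. Call a quantity *negligible* if it is $o(t^M)$ for every $M$. Thus $\epsilon_n$ is negligible.

For $c\in[1/2,2]$ define the *sparse experiment* $\mathcal S(c)$ as follows. We observe a Poisson process $\eta$ on $W$, independent of the field, with intensity
$$p=cq/t^2 .$$
At each $x\in\eta$ we also observe a sign $\sigma_x=\pm1$. Given $\eta$ and the field, the signs are independent with means $tU_i(x)$. Note that $\sup p\le2\sqrt{\sup q}$ is negligible, and that $\int p^k=O(t^{-2k})$.

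For an experiment $(P_1,\dots,P_N)$ and weights $\pi\in(0,\infty)^N$, put
$$B_{i,\pi}=\int\frac{y_i^2}{\pi\cdot y}\,d\mu(y)=\sup_f\Big\{2\int f\,dP_i-\sum_l\pi_l\int f^2dP_l\Big\}.\tag{4.3}$$
The supremum is over $f\in L^2(\sum_lP_l)$, and the second equality follows by maximizing pointwise.

**Lemma 4.1.** *Let $\mathcal E$ be the experiment given by (1.1) or by (2.2). Put $c_-=(1-t^2)/(1+t^2)$ and $c_+=1/(1-t^2)$. Then, for all $i$ and $\pi$,*
$$B_{i,\pi}(\mathcal S(c_-))\le B_{i,\pi}(\mathcal E)\le B_{i,\pi}(\mathcal S(c_+)).$$

*Proof.* Fix a realization $z$ of the field, and let $E_z$ be the conditional expectation. For bounded measurable $u,w$ on $W$, define statistics in the Poisson, white noise and sparse experiments respectively:
$$e^{-\int ug}\prod_{x\in X}(1+u(x)),\qquad \exp\Big\{\int u\,dY-\frac12\int u^2g\Big\},$$
$$e^{-\int wp}\prod_{x\in\eta}\Big(1+w(x)+\frac{\sigma_xu(x)h(x)}{t\,p(x)}\Big).$$
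Each has $E_z$-mean $\exp\int uz$. In each experiment these statistics span a dense subspace of $L^2(\sum_lP_l)$, since a function orthogonal to all of them defines a signed measure whose Laplace functional vanishes.

Take finitely many such statistics $e_a$ from one experiment, with parameters $u_a$ or $(u_a,w_a)$. The Poisson and Gaussian exponential formulas give
$$E_ze_ae_b=(E_ze_a)(E_ze_b)\exp G_{ab},$$
where, in the three cases,
$$G_{ab}=\int u_au_b(g+z),\qquad G_{ab}=\int u_au_b\,g,$$
$$G_{ab}=\int p\Big(w_a+\frac{u_az}p\Big)\Big(w_b+\frac{u_bz}p\Big)+\int u_au_b\Big(\frac gc-\frac{z^2}p\Big).$$
Let $G^0_{ab}=\int u_au_bg$, and order matrices by positive semidefiniteness. We have $|z|\le h^2\le t^2g$ and $z^2/p\le t^2g/c$. Therefore:

- in $\mathcal E$, the matrix $G$ lies between $(1-t^2)G^0$ and $(1+t^2)G^0$;
- in $\mathcal S(c_+)$ with all $w_a=0$, it equals $(1-t^2)G^0$;
- in $\mathcal S(c_-)$ with arbitrary $w_a$, it is at least $(1+t^2)G^0$.

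If $G\succeq G'\succeq0$, the Schur product theorem shows that the matrix with entries $e^{G_{ab}}-e^{G'_{ab}}=e^{G'_{ab}}(e^{G_{ab}-G'_{ab}}-1)$ is positive semidefinite.

Now let $f$ be a linear combination of the $e_a$ in $\mathcal S(c_-)$. Form $f'$ in $\mathcal E$ with the same coefficients and the same $u_a$. Then $E_zf'=E_zf$ and $E_zf'^2\le E_zf^2$ for every $z$. The same holds in passing from $\mathcal E$ to $\mathcal S(c_+)$ with $w_a=0$. Averaging over $z$ and using (4.3) proves the lemma. ∎

We next prove (2.4) for $\mathcal S(c)$, where $c=c_\pm\to1$. For $x\in W$ put
$$\Lambda_x(r)=\int_{W\cap B(x,r)}p,\qquad r_x(v)=\inf\{r:\Lambda_x(r)\ge v\},$$
with $\inf\emptyset=\infty$. Put also $a_x(v)=\bar\alpha(r_x(v))$ and $\rho_x=r_x(t)$. The ball $B(x,\rho_x)$ has $p$-mass at most $t$.

We use the following change of variables. Under the measure $\prod_{i\le j}p(y_i)\,dy_i$, let $r=\max_i|y_i-x|$ and $v=\Lambda_x(r)$. Then $v$ has density $jv^{j-1}$ on $[0,\int p]$, and $r=r_x(v)$ almost everywhere.

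**Lemma 4.2.** *For $1\le j<k$, the following quantity is negligible:*
$$\int_Wp(x)\Big\{a_x(t)+\int_0^ta_x(v)v^{k-1}dv+\int_t^\infty a_x(v)v^{j-1}dv\Big\}dx .$$

*Proof.* Since $a_x$ is nonincreasing, the quantity is at most $Ct^{-k}J$, where
$$J=(k-1)\int_Wp(x)\int_0^\infty a_x(v)\min(1,v)\,v^{k-2}\,dv\,dx .$$
By the change of variables, with $r=\max_i|y_i-x|$,
$$J=\int_{W^k}\bar\alpha(r)\min\{1,\Lambda_x(r)\}\,p(x)p(y_1)\cdots p(y_{k-1})\,dx\,dy .$$
Bound $\Lambda_x(r)$ by $\sup p\cdot\operatorname{vol}B(0,r)$. Bound the product of the $k$ values of $p$ by the average of their $k$th powers. Translation invariance gives $J\le\omega(\sup p)\int p^k$, which is negligible. ∎

For $x\in\eta$, let $\eta_x$ be the set of its predecessors in $\eta$. Let $S_x$ consist of the predecessors within distance $\rho_x$, keeping only the $k-1$ nearest if there are more. With $\eta$ fixed and $S\subset\eta_x$, write
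$$\hat U_i(x|S)=E\big[U_i(x)\mid\sigma_y,\ y\in S\big].$$
Under the law $Q_i$ of the sparse experiment, the mean of $\sigma_x$ given $\eta$ and the earlier signs is $t\hat U_i(x|\eta_x)$. Define $\bar Q_i$ by keeping the law of $\eta$ and replacing this mean by $t\hat U_i(x|S_x)$.

**Lemma 4.3.** $\|Q_i-\bar Q_i\|\to0$.

*Proof.* Drop the index $i$. Let $R_x$ be the smaller of $\rho_x$ and the distance to the $k$th nearest predecessor, the latter being infinite if there is none. If $R_x=\infty$, then $S_x=\eta_x$. Otherwise split $\eta_x\cup\{x\}$ at radius $R_x$. The inner part is $A\cup\{x\}$ with $A\subset S_x$.

Fix $\eta$ and put $\psi=\hat U(x|\eta_x)-\hat U(x|A)$. Then
$$E\psi^2=E\big[(U(x)-\hat U(x|A))\psi\big].$$
Decompose this expectation according to the value $e$ of the signs on $A$, and condition on $U$. Each term has the form $E\xi_e\zeta_e$, where
$$\xi_e=\big(U(x)-\hat U(x|A)\big|_{e}\big)\prod_{y\in A}\frac{1+te_yU(y)}2 .$$
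The variable $\xi_e$ has mean zero and depends only on the inner part. The variable $\zeta_e$ is a function of $U$ on the outer part. Both are bounded by 2, so (F1) gives $E\psi^2\le C\bar\alpha(R_x)$. Since $A\subset S_x\subset\eta_x$, the projection property of conditional expectation gives
$$E\big[(\hat U(x|\eta_x)-\hat U(x|S_x))^2\mid\eta\big]\le C\bar\alpha(R_x).$$

The relative entropy between two signs with means $a,a'\in[-1/2,1/2]$ is at most $2(a-a')^2$. By the chain rule, the relative entropy of $Q$ with respect to $\bar Q$ is at most $CE\sum_{x\in\eta}\bar\alpha(R_x)$.

If $R_x=\rho_x$, the summand is $a_x(t)$. Otherwise, bound it by the sum of $\bar\alpha(\max_{y\in A'}|y-x|)$ over all $k$-point subsets $A'$ of $\eta\setminus\{x\}$ in $B(x,\rho_x)$. Mecke's formula then gives
$$E\sum_{x\in\eta}\bar\alpha(R_x)\le\int_Wp(x)\Big\{a_x(t)+\int_0^ta_x(v)v^{k-1}dv\Big\}dx .$$
Lemma 4.2 and Pinsker's inequality complete the proof. ∎

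**Lemma 4.4.** *Fix $i,l$ and put*
$$H(\eta,\sigma)=t^2\sum_{x\in\eta}\big(\hat U_i(x|S_x)-\hat U_l(x|S_x)\big)^2 .$$
*Both the maximum and the minimum of $H(\eta,\sigma)$ over all sign configurations $\sigma$ tend in probability to $\Delta_{il}^2\in[0,\infty]$.*

*Proof.* Let $\delta(A)$ be the difference between the cumulants of $U_i$ and $U_l$ on $A$. Put
$$\ell(A)=t^{2|A|}\delta(A)^2,\qquad V=\sum_{A\subset\eta,\ 1\le|A|\le k}\ell(A),\qquad\bar v=EV .$$
Since $t^2p=ch^2/g$, Mecke's formula shows that $\bar v$ equals (1.2) with its $j$th term multiplied by $c^j$. Hence $\bar v\to\Delta_{il}^2$. We show that $H$ is close to $V$, and that $V$ is close to $\bar v$.

*Expansion of the conditional mean.* Fix $x$, the set $S=S_x$ and the signs on it. For a field $U$, put $F(A)=E\prod_{y\in A}(1+t\sigma_yU(y))$ and $\sigma_A=\prod_{y\in A}\sigma_y$. Apply Bayes' formula, and expand the numerator in cumulants according to the block containing $x$. This gives
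$$\hat U(x|S)=\sum_{A\subset S}t^{|A|}\sigma_A\,\kappa(A\cup\{x\})\,\frac{F(S\setminus A)}{F(S)} .\tag{4.4}$$

Regard the right side as a function $\Psi$ of the free coordinates $\kappa(A)$, $\emptyset\ne A\subset S\cup\{x\}$. Let these range over a fixed cube containing all possible cumulant vectors. Each $F$ is a polynomial in the coordinates, and equals $1+O(t)$ on the cube. So $\Psi$ has uniformly bounded second derivatives for large $n$. No $F$ involves a set containing $x$, and therefore
$$\frac{\partial\Psi}{\partial\kappa(A\cup\{x\})}=t^{|A|}\sigma_A(1+O(t)),\qquad A\subset S.\tag{4.5}$$

Now let $\emptyset\ne A\subset S$, and split $S\cup\{x\}$ at radius $r=\operatorname{dist}(x,A)$. Then $A$ lies in the outer part. Consider the subspace on which all coordinates indexed by sets meeting both parts vanish. There each $F$ factorizes over the two parts, and the outer factors cancel in (4.4). Hence $\partial\Psi/\partial\kappa(A)=0$ on that subspace.

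By (4.1), the segment joining the cumulant vectors of $U_i$ and $U_l$ is within $C\bar\alpha(r)$ of that subspace. Thus, on the segment,
$$\Big|\frac{\partial\Psi}{\partial\kappa(A)}\Big|\le C\bar\alpha(\operatorname{dist}(x,A)).\tag{4.6}$$

Define
$$V_0=\sum_{x\in\eta}\ell(S_x\cup\{x\}),\qquad V_1=\sum_{x\in\eta}\ \sum_{A\subset\eta_x,\ 1\le|A|<k}\bar\alpha(\operatorname{dist}(x,A))^2\delta(A)^2 .$$
Each nonempty set has a unique last point. So $V_0\le V$, and the terms $\ell(A\cup\{x\})$ with $A\subsetneq S_x$ add up to at most $V-V_0$. The mean value theorem, (4.5), (4.6) and Minkowski's inequality give
$$\max_\sigma\big|\sqrt H-\sqrt V\big|\le C\big(t\sqrt V+\sqrt{V-V_0}+\sqrt{V_1}\big).\tag{4.7}$$

*The error terms.* The difference $V-V_0$ is the sum of $\ell(A\cup\{x\})$ over $x\in\eta$ and $A\subset\eta_x$ with $|A|<k$ and $A\ne S_x$. There are two cases.

If $A\subset B(x,\rho_x)$, then $A\ne S_x$ requires a further point of $\eta$ in that ball. This has probability at most $t$, so by Mecke's formula these terms have total mean at most $t\bar v$.

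If $A\not\subset B(x,\rho_x)$, use (4.2) and the change of variables. The total mean is at most
$$C\sum_{j=1}^{k-1}\int_Wp(x)\int_t^\infty a_x(v)v^{j-1}dv\,dx,$$
which is negligible by Lemma 4.2. Thus $E(V-V_0)=o(1+\bar v)$.

For $V_1$, integrate first over $x$:
$$EV_1\le Ct^{-2k}\,\bar v\,\sup p\int_{\mathbb R^d}\bar\alpha(|y|)\,dy=o(1)\,\bar v .$$

*Concentration of $V$.* By Mecke's formula, disjoint pairs of sets contribute exactly $\bar v^2$ to $EV^2$. Hence
$$\operatorname{Var}V=E\sum_{A\cap A'\ne\emptyset}\ell(A)\ell(A').$$
Fix $A$. The sets $A'\subset A$ contribute at most $Ct^2$ to the sum of $\ell(A')$. By (4.2), the sets $A'$ that meet $A$ and have $j$ further points, $1\le j<k$, contribute in mean at most
$$C(\sup p)^j\int_{(\mathbb R^d)^j}\bar\alpha\big(\max_a|y_a|/2\big)\,dy=o(1).$$
So $\operatorname{Var}V=o(1)\bar v$.

Together with (4.7), these bounds give $\max_\sigma|\sqrt H-\sqrt{\bar v}|=o_P(1+\sqrt{\bar v})$. This proves the lemma, whether $\Delta_{il}$ is finite or not. ∎

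We now finish the proof of Theorem 2.1. Let $a_1,\dots,a_N\in[-t,t]$ and $\bar a=\sum s_ia_i$. Taylor's formula for the logarithm around $\bar a$ gives, for $\sigma=\pm1$,
$$\prod_i\Big(\frac{1+\sigma a_i}2\Big)^{s_i}=\frac{1+\sigma\bar a}2\,\exp\Big\{-\frac{1+O(t)}2\sum_{i<l}s_is_l(a_i-a_l)^2\Big\}.$$
Apply this at each $x\in\eta$ with $a_i=t\hat U_i(x|S_x)$, and multiply over $x$. Since $\bar a$ depends only on earlier signs, the factors $(1+\sigma_x\bar a)/2$ multiply to a probability distribution on the signs. By Lemma 4.4 and bounded convergence, the Hellinger transform of $(\bar Q_i)$ tends to the right side of (2.4).

By Hölder's inequality, the Hellinger transforms of $(Q_i)$ and $(\bar Q_i)$ differ by at most $\sum_{i:s_i>0}(2\|Q_i-\bar Q_i\|)^{s_i}$. Lemma 4.3 therefore gives (2.4) for both $\mathcal S(c_-)$ and $\mathcal S(c_+)$. By (F2), their standard measures have a common weak limit $\mu_0$.

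Let $\mu$ be any subsequential weak limit of the standard measures of $\mathcal E$. Lemma 4.1 yields
$$\int\frac{y_i^2}{\pi\cdot y}\,d\mu=\int\frac{y_i^2}{\pi\cdot y}\,d\mu_0\qquad\text{for all }i\text{ and }\pi .$$
Differentiate repeatedly in $\pi$ at $\pi=(1,\dots,1)$, where $\pi\cdot y=1$. We find that $y_i^2\mu$ and $y_i^2\mu_0$ have the same moments, so they coincide. Since $\sum_iy_i^2>0$ on the simplex, $\mu=\mu_0$. This proves (2.4).

For $N=2$ the total variation distance is $\frac12\int|y_1-y_2|\,d\mu$. The limit experiment is $\{N(0,1),N(\Delta_{12},1)\}$, or a singular pair if $\Delta_{12}=\infty$. This gives (2.5) and completes the proof of Theorem 2.1. ∎

### Proof of Theorem 2.2

Write $P,P'$ for the two laws, and $P_W,P'_W$ for their restrictions to $W$. Put $D_n=\{x\in D:|x|>n\}$. We take $n$ so large that $g\ge1$ on $D_n$.

*Bounded fields.* Let $h\ge1$ be a constant bound for both fields. By (4.2) and (2.1), for $j\le k$ the integral of $(\kappa_j-\kappa_j')^2$ over any $j-1$ of its variables is bounded uniformly in the remaining one. This has two consequences.

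First, $I_j$ is finite if and only if its restriction to $D_n^j$ is finite. Second, the inequality between geometric and arithmetic means gives
$$I_j\le C\int_D(1+g)^{-j}.\tag{4.8}$$
In particular $I_k<\infty$. Note also that any bounded windows $W_n\subset D_n$ satisfy (2.3).

Suppose (2.6) fails. Then $\Delta_{k,D_n}=\infty$ for all $n$, and we can choose bounded $W_n\subset D_n$ with $\Delta_{k,W_n}\to\infty$. By (2.5), $\|P_{W_n}-P'_{W_n}\|\to1$. Hence $P$ and $P'$ are singular.

Suppose (2.6) holds. Then $\Delta_{k,D_n}\to0$. Choose bounded $W_n\subset D_n$ with
$$\|P_{W_n}-P'_{W_n}\|\ge\|P_{D_n}-P'_{D_n}\|-1/n .$$
By (2.5), $\|P_{D_n}-P'_{D_n}\|\to0$. The Lebesgue decomposition gives events $N_n$, determined by $X$ on $D_n$, such that $P'(N_n)\to0$ and $P'_{D_n}\ll P_{D_n}$ off $N_n$.

Let $\Pi_n$ be the Poisson law with intensity $g$ on the bounded set $D\setminus D_n$. Conditioning on the field and using (F3), we see that $P$ is equivalent to $\Pi_n\otimes P_{D_n}$. Likewise $P'$ is equivalent to $\Pi_n\otimes P'_{D_n}$. So $P(A)=0$ implies $P'(A)\le P'(N_n)\to0$. By symmetry, the laws are equivalent.

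*Regular fields.* Put $h=(1+g)^{1/4}$ and $\bar Z=\min(Z,h)$, and define $\bar Z'$ in the same way. All moments are uniformly bounded, so Markov's inequality gives, for every $r\ge1$,
$$\|Z(x)-\bar Z(x)\|_r\le C_r(1+g(x))^{-k}.$$
Thus $\int_D(Z-\bar Z)<\infty$ almost surely. By (F3), truncation replaces $P$ and $P'$ by equivalent laws.

Truncation does not increase the mixing coefficients. Repeat the proof of (4.2) with the second inequality in (F1). It shows that each cumulant function of $Z$, $Z'$, $\bar Z$ and $\bar Z'$ is bounded, and decreases faster than every power of the diameter of its arguments. Multilinearity and Hölder's inequality also give
$$|\kappa_j-\bar\kappa_j|\le C\sum_{i=1}^j(1+g(x_i))^{-k}.$$
Multiplying these two bounds shows that $\kappa_j-\bar\kappa_j$ is square integrable on $D^j$. The same holds for $Z'$. So truncation does not affect the finiteness of any $I_j$.

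For the truncated fields, $q=h^2/g$ tends to zero and $\int_{D_n}q^{2k}<\infty$. The two consequences of cumulant decay used in the bounded case now hold for every $j$. The argument for that case therefore applies, with this $h$ and with $2k$ in place of $k$. It gives equivalence if $I_1,\dots,I_{2k}$ are finite, and singularity otherwise. By (4.8), $I_j<\infty$ for all $j\ge k$. This completes the proof of Theorem 2.2. ∎

### Proof of Theorem 2.3

First we prove (i). Let $Y_s$ be the product in (2.7). Given $Z$, its factors are independent, with means $\int_{s+A_i}Z$. By stationarity $EY_s=\theta_A$, so the estimator is unbiased.

For $u>c$, the variables $Y_s$ and $Y_{s+u}$ are independent given $Z$. Hence (F1) gives
$$|\operatorname{Cov}(Y_s,Y_{s+u})|\le C\alpha_j(u-c)^{1/2},$$
which is integrable in $u$.

For $0\le u\le c$, expand $E[Y_sY_{s+u}\mid Z]$ in cumulants of its $2j$ factors. A joint cumulant of two or more Poisson counts is the integral of $g+Z$ over the intersection of their sets. The $A_i$ are disjoint. So the only blocks that contribute are singletons, and pairs made of one factor of $Y_s$ and one factor of $Y_{s+u}$. On the intervals concerned, $g=g(s)+O(1)$. The complete pairings dominate, and
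$$\operatorname{Cov}(Y_s,Y_{s+u})=g(s)^j\sum_\pi\prod_{i=1}^j|A_i\cap(u+A_{\pi(i)})|+O(g(s)^{j-1}).$$
The sum over $\pi$ is an even function of $u$. Insert both estimates into
$$\operatorname{Var}\hat\theta_{A,T}=\frac2{L_T^2}\int_1^Tg(s)^{-j}\int_0^{T-s}g(s+u)^{-j}\operatorname{Cov}(Y_s,Y_{s+u})\,du\,ds .$$
Since $jb\le1$, we have $L_T\to\infty$. This gives (2.8), and consistency follows.

Suppose that $a$ is unknown. The estimator $\hat a=(b+1)X((0,T])/T^{b+1}$ satisfies $\hat a-a=O_P(T^{-b})$. Use (2.7) with $T'=T^{1/(j+1)}$ in place of $T$, and with $\hat a$ in place of $a$. The normalized weights do not depend on $a$. Each factor changes by $(\hat a-a)\,O(T'^b)$, and a product of $r$ of the original factors has mean absolute value $O(T'^{br/2})$. The total change is therefore
$$\sum_{r=1}^jO_P\big((T'/T)^{br}\,T'^{\,b(j-r)/2}\big)=O_P(T^{-b/2}).$$
So consistency is preserved.

Next we prove (ii). Take $k=K+1$, so that $bk>1$. If $m_1,\dots,m_K$ agree almost everywhere, so do $\kappa_1,\dots,\kappa_K$, and Theorem 2.2 gives equivalence. Otherwise some $\theta_A$ of order at most $K$ differs. By (i), a subsequence of (2.7) then has different almost sure limits under the two laws, so they are singular.

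Equivalent laws have the same limits in probability. A parameter with a weakly consistent estimator therefore takes the same value at any two components with equal $m_1,\dots,m_K$.

Part (iii) is the case $K=1$, $Z'\equiv\theta$. This completes the proof of Theorem 2.3. ∎

### Proof of Theorem 3.3

Choose $b$ and $\beta$ with $1/k<b<\beta<1/(1+\gamma)$. Put $s_1=1$, $s_{n+1}=s_n+s_n^\beta$, $J_n=[s_n,s_{n+1})$ and $\pi_n=|J_n|^{-\gamma}$.

Let $\nu$ give mass $2^{1-k}\binom ki$ to each $i\in\{0,\dots,k\}$ with $k-i$ even. Let $\nu'$ do the same for $k-i$ odd. These are probability measures. They have equal moments of all orders below $k$, because the $k$th finite difference of a polynomial of lower degree vanishes. Moreover $\nu\{k\}>0=\nu'\{k\}$.

Let $Z=0$ on $(0,1)$ and $Z=\xi_n$ on $J_n$, where the $\xi_n$ are independent with laws $(1-\pi_n)\delta_0+\pi_n\nu$. Define $Z'$ in the same way from $\nu'$. The two processes have equal cumulant functions of all orders below $k$.

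Two sets on opposite sides of a gap of length $r$ meet at most one common interval $J_n$, and such an interval has $|J_n|\ge r$. Events determined by the two sets are independent given $\xi_n$. Since $\xi_n=0$ with probability at least $1-\pi_n$, their covariance is at most $\pi_n\le r^{-\gamma}$ in absolute value. This is the required mixing bound.

Next,
$$\sum_n\pi_n=\sum_n|J_n|\,s_n^{-\beta(1+\gamma)}\ge\int_1^\infty s^{-\beta(1+\gamma)}ds=\infty .$$
By the Borel–Cantelli lemma, $\xi_n=k$ infinitely often for $Z$, almost surely. For $Z'$ this value never occurs.

Finally, Bernstein's inequality for Poisson variables shows that $|J_n|^{-1}\{X(J_n)-\int_{J_n}g\}$ differs from $\xi_n$ by at least $1/2$ with probability at most $2\exp(-s_n^{\beta-b}/C)$. These probabilities are summable, since $s_n\ge n$. So rounding recovers all but finitely many $\xi_n$ from $X$, almost surely under both laws. The laws are therefore singular. This completes the proof of Theorem 3.3. ∎
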